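\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\cyc}{\operatorname{cyc}}

\begin{document}

\title{Logarithmic quantum capacity from completely dephasing channels\\ in a superposition of causal orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A qubit can cross two completely dephasing channels unharmed, with heralded probability 25\%, if their order is in a superposition and the receiver holds the order register. We determine how far this effect extends when no operations are inserted between the channels. For two channels, 25\% is optimal in every dimension. For $N$ channels, the largest quantum capacity over all dimensions, bases and states of the order register is $\log N-O(1)$, and no $N$ entanglement-breaking channels can exceed $\log N$. The lower bound comes from Haar-random bases in the uniform superposition of all orders, for which we prove a sharp threshold. In dimension $d$, the typical capacity is $O(1)$ for $N\le \ee d-4\ln d$, and is $\log d-O(1)$ for $N$ between $\ee d$ and any fixed multiple of $d$. The additive constants are not optimized.
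\end{abstract}

\maketitle

{\em Introduction.} A measurement whose outcome nobody reads is the simplest way to destroy quantum information. The resulting process, a completely dephasing channel, breaks all entanglement between its input and the rest of the world. Ordinarily, placing more channels before or after it cannot help, because a chain is never better than its worst link. This rule is known as the bottleneck inequality.

The rule can fail when a quantum system controls the order of the links, as in the quantum SWITCH \cite{switch,ebler}. Salek, Ebler and Chiribella showed that two completely dephasing qubit channels in a superposition of orders deliver a qubit without error with heralded probability 25\% \cite{salek}. Soon afterwards, Chiribella {\em et al.} obtained a capacity of one qubit from two copies of a different entanglement-breaking channel, which dephases the qubit and then flips it \cite{perfect}.

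Later work increased the number of channels, both for classical data \cite{procopio,sazim} and for heralded quantum communication. Nested switches improve the heralded transmission of a qubit through Pauli noise \cite{das,kechrimparis}. Many completely depolarizing channels in cyclic orders transmit a $d$-level system with high fidelity, but only with probability close to $1/d^2$ \cite{cyclic}. All these examples use specially structured noise. For two random channels with a sufficiently large environment, the capacity of the SWITCH was recently shown to vanish as the dimension grows \cite{prem}. To our knowledge, it has not been determined how many qubits can cross $N$ completely dephasing channels, or whether their bases must be carefully chosen.

This Letter shows that the answer is $\log N$, up to an additive constant, and that random bases achieve it. No postselection or feedback is needed. In a single shot, $\Theta(M)$ completely dephasing channels are necessary and sufficient to send an $M$-level system with a fixed small error. A larger dimension alone does not improve the original protocol: with two channels, the probability 25\% cannot be exceeded.

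For random bases, transmission sets in abruptly. In dimension $d$, the typical capacity stays bounded until the number of channels is almost $\ee d$, where $\ee=2.718\ldots$. Adding about $4\ln d$ further channels, each of which would erase the message on its own, then raises the capacity to within a constant of that of a noiseless line.

{\em Preliminaries.} Consider $N$ channels acting on the same space $\mathbb C^d$, the $k$-th having Kraus operators $E_{k,y}$. An order is a list $\pi=(\pi_1,\dots,\pi_N)$ of the channels, with $\pi_1$ acting first. For a string $y=(y_1,\dots,y_N)$, put $E_{\pi,y}=E_{\pi_N,y_{\pi_N}}\cdots E_{\pi_1,y_{\pi_1}}$. If the order register starts in the state $\sum_\pi\omega_\pi|\pi\>$, the SWITCH \cite{switch,colnaghi} produces the channel $\map S_\omega$ with Kraus operators
\begin{equation}\label{kraus}
W_y=\sum_\pi \omega_\pi\, E_{\pi,y}\otimes|\pi\> .
\end{equation}
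A mixed state $\omega$ gives a mixture of such channels. As in Ref.~\cite{salek}, the sender cannot touch the order register, the receiver obtains it intact, and nothing acts between the channels. We write $\map S$ for the uniform case $\omega_\pi=1/\sqrt{N!}$.

A channel is completely dephasing if its Kraus operators are the projectors on the vectors of an orthonormal basis. It is entanglement-breaking if and only if it has Kraus operators of rank one \cite{hsr}. The quantum capacity $Q$ is the regularized coherent information \cite{lloyd,devetak}. We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the Euclidean (Hilbert--Schmidt) norm.

We use two known bounds. First, let $\map N$ have $r$ Kraus operators, and let $\rho$ be maximally mixed on an input subspace of dimension at least $M$. Then some $M$-dimensional code in that subspace can be decoded with entanglement fidelity
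\begin{equation}\label{klesse}
F\ge 1-\sqrt{Mr}\;\|\map N(\rho)\|
\end{equation}
\cite[Eq.~(30)]{klesse}. Second, every channel satisfies
\begin{equation}\label{rains}
2^{Q(\map N)}\le \sup_{\Omega}\,\inf_{\tau}\,\big\|\tau^{-1/4}\,\Omega\,\tau^{-1/4}\big\|^2 .
\end{equation}
Here $\Omega$ runs over the outputs of $\map I\otimes\map N$ on pure states, and $\tau$ runs over separable states whose support contains that of $\Omega$ \cite[Lemma~3 and Theorem~8]{tww}.

{\em Optimal heralded communication with two channels.} We begin with the setting of Ref.~\cite{salek}, now allowing any dimension, any two bases, and any encoding and decoding.

\begin{theorem}\label{thm:two}
Let $\map S_\omega$ be the SWITCH of two completely dephasing channels, with $d$ and $\omega$ arbitrary. Suppose that an encoding channel $\map A$ and a trace non-increasing quantum operation $\map R$ satisfy $\map R\map S_\omega\map A=p\,\map I$ on a qubit. Then $p\le1/4$.
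\end{theorem}

{\bf Proof.} Every Kraus operator of $\map R\map S_\omega\map A$ is a multiple of the identity. By linearity, it suffices to show that, for pure $\omega$, one Kraus operator $V$ of $\map A$ contributes at most $\Tr[V^\dag V]/8$ to $p$.

Call the bases $\{|e_i\>\}$ and $\{|f_j\>\}$. Put $u_{ij}=\<e_i|f_j\>$, and define the row vectors $a_i=\<e_i|V$ and $b_j=\<f_j|V$. For each Kraus operator $R_\mu$ of $\map R$, put $R^k_\mu=\omega_kR_\mu(I\otimes|k\>)$, where $k=0,1$ labels the order. Then
\begin{equation}\label{herald}
u_{ij}\,R^0_\mu|e_i\>\,b_j+\overline u_{ij}\,R^1_\mu|f_j\>\,a_i=c_{\mu ij}\,I ,
\end{equation}
and the contribution to $p$ is $\sum|c_{\mu ij}|^2$.

Summing Eq.~(\ref{herald}) over $i$ shows that $(R^0_\mu+R^1_\mu)|f_j\>b_j$ is a multiple of $I$. Its rank is at most one, so it vanishes. Hence $L_\mu=|\omega_0|^2R^1_\mu-|\omega_1|^2R^0_\mu$ satisfies $L_\mu|f_j\>=R^1_\mu|f_j\>$ whenever $b_j\ne0$. Also $L_\mu=R_\mu(I\otimes|v\>)$ for a fixed vector of norm $|\omega_0\omega_1|$, so $\sum_\mu L_\mu^\dag L_\mu\le I/4$.

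Now fix $i$. If $a_i=0$, all $c_{\mu ij}$ vanish by the same rank argument. Otherwise, choose a unit vector with $a_i|\kappa\>=0$, and put $w_j=b_j|\kappa\>$ and $\xi_\mu=\<\kappa|R^0_\mu|e_i\>$. Equation~(\ref{herald}) gives $c_{\mu ij}=\xi_\mu u_{ij}w_j$. Let $\Gamma=\{j:u_{ij}w_j\ne0\}$, which we may assume nonempty, and let $z=\sum_{j\in\Gamma}|w_j|^2$. The numbers $u_{ij}w_j$ add up to $a_i|\kappa\>=0$, so no modulus exceeds half the sum of the moduli. Therefore
\begin{equation}\label{half}
\sum_j|u_{ij}w_j|^2\le\frac12\Big(\sum_j|u_{ij}w_j|\Big)^2\le\frac z2 .
\end{equation}

For $j\in\Gamma$, applying Eq.~(\ref{herald}) to $|\kappa\>$ shows that $R^0_\mu|e_i\>$ is a multiple of $|\kappa\>$. Multiplying Eq.~(\ref{herald}) on the left by $a_i$ then gives $a_iL_\mu|f_j\>=\xi_\mu w_ju_{ij}/\overline u_{ij}$. Thus some unit vector $|\phi\>$, independent of $\mu$, has $|a_iL_\mu|\phi\>|^2=z|\xi_\mu|^2$. It follows that $z\sum_\mu|\xi_\mu|^2\le\|a_i\|^2/4$. With Eq.~(\ref{half}), this yields $\sum_{\mu,j}|c_{\mu ij}|^2\le\|a_i\|^2/8$. Summing over $i$ completes the proof. \qed

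{\em A limit on the violation of the bottleneck inequality.} With $N$ channels, the order register holds about $N\log N$ qubits. The capacity is much smaller, because only $N$ different channels can come first.

\begin{theorem}\label{thm:upper}
For $N$ entanglement-breaking channels, with $d$ and $\omega$ arbitrary, $Q(\map S_\omega)\le\log N$. One use of $\map S_\omega$ transmits an $M$-level system with entanglement fidelity at most $N/M$.
\end{theorem}

{\bf Proof.} Choose Kraus operators of rank one. The operator $W_y$ vanishes on the intersection of the kernels of $E_{1,y_1},\dots,E_{N,y_N}$, so its rank is at most $N$. After $n$ uses, the reference and the receiver therefore share a mixture of pure states of Schmidt rank at most $N^n$. The coherent information is convex in this state, so it is at most $n\log N$. For one use, encoding and decoding preserve the bound $N$ on the Schmidt rank, and such states have fidelity at most $N/M$ with a maximally entangled state of rank $M$ \cite{terhal}. \qed

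Tailored channels attain this bound, by a direct extension of the example in Ref.~\cite{perfect}. Take $d=N$, give every channel the Kraus operators $|y+1\>\<y|$, with addition modulo $N$, and superpose the $N$ cyclic orders uniformly. Labelling an order by its first channel $k$, the nonzero operators (\ref{kraus}) are $W_x=N^{-1/2}\sum_k|x+k\>\<x+k|\otimes|k\>$. They obey $W_x^\dag W_{x'}=\delta_{xx'}I/N$, so the channel is correctable. This example works because the outcome of any one channel determines all the others. We next show that no such coordination is needed.

{\em A sharp threshold for random bases.} The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $\beta\ge5$, and let $d\ge2$ and $N\le\beta d$. Place $N$ completely dephasing channels, with independent Haar-random bases of $\mathbb C^d$, in the uniform superposition of all orders. Then
\begin{align}
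\Ex\,2^{-Q(\map S)}&\le\frac Kd\Big(1+\frac{d^N}{N!}\Big),\label{low}\\
\Ex\,2^{Q(\map S)}&\le K\Big(1+\frac{N!}{d^{N-3}}\Big).\label{up}
\end{align}
Consequently, for every $t>0$, with probability at least $1-2^{-t}$,
\begin{align*}
Q(\map S)&\le c+t&&\text{if }N\le \ee d-4\ln d,\\
Q(\map S)&\ge\log d-c-t&&\text{if }\ee d\le N\le\beta d .
\end{align*}
The constants $K$ and $c$ depend only on $\beta$.
\end{theorem}

A count of dimensions explains the location of the threshold. The environment stores one of $d^N$ strings of outcomes, while the order register has $N!\approx(N/\ee)^N$ states. A Haar-random isometry would hand the message to the larger party, as in Page's analysis of random states \cite{page}. Our isometry has only $O(Nd^2)$ random parameters, and the task is to show that it nevertheless follows this rule.

Define the interference terms $\map C_{\pi\sigma}(X)=\sum_yE_{\pi,y}XE_{\sigma,y}^\dag$, so that
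\begin{equation}\label{blocks}
\map S(X)=\frac1{N!}\sum_{\pi,\sigma}\map C_{\pi\sigma}(X)\otimes|\pi\>\<\sigma| .
\end{equation}
Let $T_1=\map C_{\pi\sigma}(I)$ and $T_2=\sum_{i,j}|i\>\<j|\otimes\map C_{\pi\sigma}(|i\>\<j|)$. From now on, $\lesssim$ denotes an inequality up to a factor depending only on $\beta$. The Appendix proves the following estimates.

\begin{proposition}\label{prop:moments}
Under the assumptions of Theorem~\ref{thm:main}, and averaging also over independent uniform orders $\pi$ and $\sigma$,
\begin{align}
\Ex\,\|T_1\|^2&\lesssim d\,\Big(\frac1{d^N}+\frac1{N!}\Big),\label{m1}\\
\Ex\big[\|T_2\|^2\,\mathbf 1_{\pi_1\ne\sigma_1}\big]&\lesssim d^2\Big(\frac1{d^N}+\frac1{d^3N!}\Big).\label{m2}
\end{align}
\end{proposition}

{\bf Proof of Theorem~\ref{thm:main}.} Take the input $I/d$. The output entropy is at least $-\log\|\map S(I/d)\|^2$. The entropy of the environment is at most $N\log d$, since there are $d^N$ Kraus operators. Hence
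\begin{equation}\label{purity}
2^{-Q(\map S)}\le d^N\|\map S(I/d)\|^2=d^{N-2}\,\Ex_{\pi,\sigma}\|T_1\|^2 ,
\end{equation}
and Eq.~(\ref{m1}) gives Eq.~(\ref{low}).

For the converse, split the unnormalized Choi operator of $\map S$ as $J_0+J_1$, where $J_0$ collects the terms of Eq.~(\ref{blocks}) with $\pi_1=\sigma_1$. Up to an isometry on the reference, a pure input produces $\Omega=\Omega_0+\Omega_1$ with $\Omega_i=\eta^{1/2}J_i\eta^{1/2}$, where $\eta$ is the state of the reference. The state $\Omega_0$ results from measuring which channel came first. After this measurement the Kraus operators have rank at most one, so $\Omega_0$ is separable. In Eq.~(\ref{rains}), choose
\[
\tau=\frac12\Big(\Omega_0+\eta\otimes\frac I{d\,N!}\Big),
\]
and work on the support of $\eta$.

For Hermitian $X$, the norm $\|X\|_\tau=\|\tau^{-1/4}X\tau^{-1/4}\|$ cannot increase when $\tau$ increases, because $\tau^{-1/2}$ is operator decreasing. Thus
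\[
\|\Omega_1\|_\tau^2\le2d\,N!\,\|\eta^{1/4}J_1\eta^{1/4}\|^2\le2d\,N!\,\|J_1\|^2 .
\]
Moreover, $\Omega_0\le2\tau$ gives $\|\Omega_0\|_\tau^2\le2$. These bounds hold for every input, so $2^{Q(\map S)}\le4+4d\,N!\,\|J_1\|^2$. The mean of $\|J_1\|^2$ is the left side of Eq.~(\ref{m2}), which proves Eq.~(\ref{up}).

If $N\ge\ee d$, then $N!\ge(N/\ee)^N\ge d^N$. In the other direction, $N!/d^{N-3}$ is log-convex in $N$ and equals $6$ at $N=3$. By Stirling's formula it is $O(d^{-1/2})$ at $N=\lfloor\ee d-4\ln d\rfloor$, so it is bounded in between. The cases $N\le2$ are covered by Theorem~\ref{thm:upper}. Markov's inequality gives the last two claims. \qed

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that, for every $N\ge6$, some $N$ completely dephasing channels in dimension $\lfloor N/\ee\rfloor$ satisfy
\[
\log N-\log C\le Q(\map S)\le\log N .
\]
For every $M$, one use of this channel $\map S$ transmits an $M$-level system with entanglement fidelity at least $1-\sqrt{CM/N}$.
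\end{corollary}

{\bf Proof.} For $d=\lfloor N/\ee\rfloor$ one has $\ee d\le N\le5d$. By Eq.~(\ref{m1}), some choice of bases has $d^N\|\map S(I/d)\|^2\le C/N$, where we take $C\ge5$. Now apply Eq.~(\ref{purity}), Theorem~\ref{thm:upper}, and Eq.~(\ref{klesse}) with $r=d^N$. For $M>d$ the fidelity bound is trivial. \qed

{\em Conclusions.} In a superposition of orders, $N$ completely dephasing channels can carry $\log N-O(1)$ qubits. Up to the additive constant, this is the best rate available from any $N$ entanglement-breaking channels, and generic bases of the right dimension reach it. With two channels, the heralded probability found in Ref.~\cite{salek} is already optimal.

Our lower bounds are asymptotic: the additive constant supplied by the proof runs to thousands of bits. We leave open its optimal value, the behaviour of random bases when $N/d$ is unbounded, and whether the capacity below the threshold tends to zero. The results assume a noiseless order register. They concern the channel (\ref{kraus}) however it is realized, and do not depend on whether one attributes its power to indefinite causal order or to coherent control \cite{abbott,guerin}.

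\onecolumngrid
\appendix
\section{Second moments of the interference terms}

Here we prove Proposition~\ref{prop:moments}, treating $T_s$ for $s=1,2$ together. We split each channel into its mean and a fluctuation, as in Hoeffding's decomposition \cite{hoeffding}. This reduces the Haar average to counting loops, which we then average over the orders. Loop counting for completely depolarizing channels in a SWITCH appears in Ref.~\cite{wilson}. The loops themselves are cycles of the graph used to compare two orderings in genome rearrangement \cite{bafna}.

\medskip
{\em Step 1: averaging over the bases.} Fix $\pi$ and $\sigma$. Channel $k$ enters $\map C_{\pi\sigma}(X)$ linearly through
\[
\Theta_k=\sum_{y=1}^dE_{k,y}\otimes E_{k,y},
\]
whose first factor stands to the left of $X$ and whose second factor stands to the right. Draw $\Theta_k$ as a vertex with two incoming and two outgoing wires. Reading the operator product from right to left, the wires run as follows:
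\[
\text{in}\to\sigma_N\to\dots\to\sigma_1\to X\to\pi_1\to\dots\to\pi_N\to\text{out}.
\]
For $s=1$, the slot $X$ is replaced by a single wire from $\sigma_1$ to $\pi_1$. For $s=2$, it is left open. In either case the network has $s$ free incoming ends and $s$ free outgoing ends.

Let $\mathsf F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. The mean of $\Theta_k$ is $\overline\Theta=(I+\mathsf F)/(d+1)$. The difference $\Theta_k-\overline\Theta$ has squared norm $d(d-1)/(d+1)$. It lies in the space $\mathcal V$ of operators that are supported on the symmetric subspace and have zero partial trace. Under a change of basis, $\mathcal V$ carries the irreducible representation of the unitary group with highest weight $(2,0,\dots,0,-2)$, of dimension $d^2(d-1)(d+3)/4$. By Schur's lemma, the covariance of $\Theta_k$, viewed as a random vector, is
\[
\frac{4\,\Pi_{\mathcal V}}{d(d+1)(d+3)}\le\frac{(1+\mathsf F^{\rm in})(1+\mathsf F^{\rm out})}{d^3}.
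\]
Here $\Pi_{\mathcal V}$ projects on $\mathcal V$, while $\mathsf F^{\rm in}$ and $\mathsf F^{\rm out}$ exchange the two incoming and the two outgoing legs, respectively.

Substitute $\Theta_k=\overline\Theta+(\Theta_k-\overline\Theta)$ at every vertex and expand. A term is specified by the set $U$ of vertices carrying a fluctuation, and terms with different $U$ are orthogonal in mean. Let $t_U$ be the network with $\overline\Theta$ at the vertices outside $U$, and with all four legs of each vertex in $U$ left open. Independence gives
\begin{equation}\label{A1}
\Ex_{\rm bases}\|T_s\|^2\le\sum_Ud^{-3|U|}\,\|t_U\|_*^2,\qquad
\|t\|_*^2:=\<t|\prod_{k\in U}(1+\mathsf F_k^{\rm in})(1+\mathsf F_k^{\rm out})|t\> .
\end{equation}
The product is a positive operator, so $\|\cdot\|_*$ is a seminorm.

\medskip
{\em Step 2: reduction to loops.} Call $(k,l)$ a {\em common step} if $l$ immediately follows $k$ in both orders. The common steps inside the complement $U^c$ divide it into maximal chains, possibly of length one. We call them {\em strips}, and let $b$ be their number.

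A strip of $\ell$ vertices implements the map $X\mapsto\lambda^\ell X+(1-\lambda^\ell)\Tr[X]\,I/d$, with $\lambda=1/(d+1)$. Putting $I$ on all its vertices would give $X\mapsto X$. Putting $\mathsf F$ on all of them would give $X\mapsto d^{\ell-1}\Tr[X]\,I$. The strip is thus a combination of these two choices, with both coefficients in $[0,d^{-\ell}]$.

Hence $t_U$ is a combination of $2^b$ networks, with coefficients in $[0,d^{-|U^c|}]$. Each has $I$ on a set $A$ and $\mathsf F$ on the set $D=U^c\setminus A$. Such a network consists of $L$ closed loops and $2|U|+s$ directed open strands. It equals $d^Lw$, where $w$ is the product of one Kronecker delta for each open strand.

To evaluate $\|w\|_*$, form a graph whose nodes are the open strands. For each $k\in U$, link the two strands that start at $k$, and link the two that end at $k$. There are $2|U|$ links, and each node meets at most one link of each kind. The components are therefore paths and even cycles, a double link counting as a cycle of length two.

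Expanding the product in Eq.~(\ref{A1}) amounts to choosing a set of links. The chosen links of the two kinds define two involutions of the strands, and the term equals $d$ raised to the number of cycles of their product. A path of chosen links gives one such cycle, and a fully chosen cycle gives two. Relative to $d^{2|U|+s}$, each chosen link thus costs a factor $1/d$, and each fully chosen cycle returns a factor $d^2$.

A path with $\ell$ links contributes $(1+1/d)^\ell$ in total. A cycle contributes at most $(1+1/d)^\ell+d^{2-\ell}$. This is at most $(1+2/d)^\ell$ for $\ell\ge4$, and at most twice that for $\ell=2$. If $q$ is the number of cycles of length two, we obtain
\begin{equation}\label{A2}
\|w\|_*^2\le\ee^{4\beta}\,2^q\,d^{2|U|+s}.
\end{equation}

A cycle of length two is a pair of strands running from some $k\in U$ to some $l\in U$. At most $2b$ open strands visit a strip, since only two wires enter each strip. At most one uses the wire that replaces $X$. In any remaining pair both strands are single wires, so $l$ is both the $\pi$-successor and the $\sigma$-predecessor of $k$. Let $a$ be the number of pairs $k,l\in U$ related in this way. Then $q\le a+2b+1$.

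Applying the Cauchy--Schwarz inequality to the $2^b$ networks, and using Eqs.~(\ref{A1}) and (\ref{A2}), we find
\begin{equation}\label{A3}
\Ex_{\rm bases}\|T_s\|^2\lesssim d^s\sum_{U,A,D}d^{-|U|-2|A|-2|D|}\;2^a\,8^b\,d^{2L}.
\end{equation}
All terms are nonnegative, so we may let $(U,A,D)$ run over all partitions of the vertices into three sets.

\medskip
{\em Step 3: removing the identity vertices.} Fix $A$, and put $m=|A|$ and $n=N-m$. Delete $A$ from both orders. This leaves $L$ unchanged and does not decrease $a$. Let $f$ count the common steps of the reduced orders inside $D$. Reinserting a vertex of $A$ interrupts at most two of them, so
\[
b\le m+|D|-(f-2m)=3m+|D|-f .
\]
The terms of the sum (\ref{A3}) with this $A$ therefore add up to at most $(8^3/d^2)^m\,Y$, where
\begin{equation}\label{A4}
Y=d^{-n}\sum_D\Big(\frac8d\Big)^{|D|}8^{-f}\,2^a\,d^{2L}
\end{equation}
is evaluated on the reduced orders. These orders are independent and uniform. In Steps 4 and 5 we show that
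\begin{equation}\label{A5}
\Ex\,Y\lesssim\frac1{d^n}+\frac1{d^{g}\,n!},
\end{equation}
with $g=0$ for $s=1$ and $g=2$ for $s=2$. We also show that, for $s=2$, one may take $g=3$ if $Y$ is multiplied by the indicator that the reduced orders start with different vertices.

\medskip
{\em Step 4: averaging over the orders.} Relabel the vertices so that the reduced $\pi$ is $(1,\dots,n)$. Let $\pr(v)$ be the predecessor of $v$ in the reduced $\sigma$, with $\pr(v)=0$ for its first vertex. By {\em wire $v$} we mean the wire entering $v$ on the $\pi$ side.

A swap at $v$ sends wire $v$ along the $\sigma$ side to the vertex $\pr(v)$. A swap there sends it into wire $\pr(v)+1$. If $s=1$ and $\pr(v)=0$, it enters wire $1$ directly, in agreement with the same rule. Let $\Lambda$ be the set of $v$ such that wire $v$ lies on a closed loop. We then have the following facts.
\begin{enumerate}
\item The map $\gamma(v)=\pr(v)+1$ permutes $\Lambda$, and its number of cycles is $\cyc\gamma=L$.
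\item The set $D$ contains $\Lambda$ and every $v-1\ge1$ with $v\in\Lambda$. These are $j+r$ vertices, where $j=|\Lambda|$ and $r=r(\Lambda)$ counts the $v\in\Lambda$ with $v\ge2$ and $v-1\notin\Lambda$.
\item Every fixed point $v\ne1$ of $\gamma$ gives a common step inside $D$. Hence $f\ge\fix\gamma-1$, where $\fix\gamma$ is the number of fixed points.
\item If $s=2$, then $\Lambda$ contains neither $1$ nor the first vertex of the reduced $\sigma$, since a closed loop cannot reach the open slot. Thus $j\le n-1$, and $j\le n-2$ if the reduced orders start differently.
\end{enumerate}

We bound $\Ex\,Y$ by summing over all candidates $(\Lambda,\gamma,D)$ and counting the compatible orders $\sigma$ with weight $2^a$. Prescribing $\pr$ at $i$ vertices leaves at most $(n-i)!$ orders. Indeed, a consistent prescription glues $0,1,\dots,n$ into $n+1-i$ blocks, and the block containing $0$ must come first.

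The pair $(\Lambda,\gamma)$ prescribes $\pr$ at $j$ vertices. Since $U$ is disjoint from $\Lambda$, the weight $2^a$ is at most the number of sets, disjoint from $\Lambda$, on which $\pr(v)=v+1$ holds throughout. The weighted number of orders is therefore at most
\[
\sum_i\binom{n-j}i(n-j-i)!\le\ee\,(n-j)!\,.
\]
By fact 2, the sum of $(8/d)^{|D|}$ over $D$ is at most $(8/d)^{j+r}(1+8/d)^n\lesssim(8/d)^{j+r}$. For the sum over $\gamma$, use $j-\fix\gamma\le2(j-\cyc\gamma)$ and the generating function of permutations by number of cycles:
\[
\sum_\gamma8^{-\fix\gamma}d^{2\cyc\gamma}
\le\Big(\frac{d^2}8\Big)^j\sum_\gamma\Big(\frac{64}{d^2}\Big)^{j-\cyc\gamma}
=\Big(\frac{d^2}8\Big)^j\prod_{i=0}^{j-1}\Big(1+\frac{64\,i}{d^2}\Big)
\le\ee^{32\beta^2}\Big(\frac{d^2}8\Big)^j .
\]
The factors $8^j$ cancel, which is what keeps the threshold sharp. We are left with
\begin{equation}\label{A6}
\Ex\,Y\lesssim d^{-n}\sum_\Lambda u_{|\Lambda|}\Big(\frac8d\Big)^{r(\Lambda)},\qquad u_j:=\frac{d^j\,(n-j)!}{n!},
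\end{equation}
where for $s=2$ the sum is restricted according to fact 4.

\medskip
{\em Step 5: summing over the loops.} Put
\[
B_j=\sum_r\binom jr\binom{n-j}r\Big(\frac8d\Big)^r .
\]
The sets $\Lambda$ with given $j$ and $r$ correspond to binary strings of length $n$ with $j$ ones and $r$ occurrences of $01$. There are $\binom jr\binom{n-j}r$ of them. For $s=1$, the sum in Eq.~(\ref{A6}) is therefore $\sum_{j=0}^nu_jB_j$.

If $1\notin\Lambda$ and $j\ge1$, the number of sets is instead
\[
\binom{j-1}{r-1}\binom{n-j}r\le(n-j)\binom{j-1}{r-1}\binom{n-j+1}{r-1}.
\]
Since $(n-j)u_j/d\le u_{j-1}$, the sets of size $j$ contribute at most $8u_{j-1}B_{j-1}$. For $s=2$, the sum in Eq.~(\ref{A6}) is thus at most $1+8\sum_{j=0}^{n-g}u_jB_j$, with $g=2$ or $g=3$ as in Step 3.

Put $h=n-g$. If $h<0$, the last sum is empty. Otherwise $u_h=g!\,d^{n-g}/n!$, so all three cases of Eq.~(\ref{A5}) follow from
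\begin{equation}\label{A7}
\sum_{j=0}^hu_jB_j\lesssim1+u_h .
\end{equation}
This is immediate for $h=0$. For $h\ge1$ one has $n\le4h$. Write $\nu=\min(j,h-j)$. The second differences of $\ln u_j$ are $\ln[(n-j+1)/(n-j)]\ge1/n$, and $u_0=1$. Hence
\[
u_j\le u_h^{j/h}\,\ee^{-j(h-j)/(2n)}\le(1+u_h)\,\ee^{-\nu/16}.
\]
On the other hand, $j(n-j)\le n(\nu+3)$ gives
\[
B_j\le\sum_r\frac{[8\beta(\nu+3)]^r}{(r!)^2}\le\ee^{2\sqrt{8\beta(\nu+3)}}.
\]
Each value of $\nu$ occurs at most twice, and $\sum_{\nu\ge0}\ee^{-\nu/16+2\sqrt{8\beta(\nu+3)}}$ converges. This proves Eq.~(\ref{A7}), and with it Eq.~(\ref{A5}).

\medskip
{\em Step 6: restoring the identity vertices.} Put $x=8^3/d^2$. Since $N\le\beta d$ and $1/(N-m)!\le N^m/N!$, we have
\begin{align}
\sum_m\binom Nm\frac{x^m}{d^{N-m}}&=\frac{(1+xd)^N}{d^N}\lesssim\frac1{d^N},\label{A8}\\
\sum_m\binom Nm\frac{x^m}{(N-m)!}&\le\frac{(1+xN)^N}{N!}\lesssim\frac1{N!},\label{A9}\\
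\sum_m\binom Nm\frac mN\,\frac{x^m}{(N-m)!}&\le\frac{xN(1+xN)^{N-1}}{N!}\lesssim\frac1{d\,N!}.\label{A10}
\end{align}
For $s=1$, insert Eq.~(\ref{A5}) with $g=0$ into Eq.~(\ref{A3}). Equations~(\ref{A8}) and (\ref{A9}) then give Eq.~(\ref{m1}).

For $s=2$, suppose that $\pi_1\ne\sigma_1$. Then either the reduced orders start differently, or one of $\pi_1,\sigma_1$ lies in $A$. The latter event has probability at most $2m/N$, and is independent of the reduced orders. Using Eq.~(\ref{A5}) with $g=3$ and $g=2$, respectively, we get
\[
\Ex\big[Y\,\mathbf 1_{\pi_1\ne\sigma_1}\big]\lesssim\frac1{d^n}+\frac1{d^3\,n!}+\frac mN\,\frac1{d^2\,n!}.
\]
Summing over $A$ with Eqs.~(\ref{A8})--(\ref{A10}) gives Eq.~(\ref{m2}). \qed

\end{document}
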